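# ON THE LOSS OF ROBUSTNESS OF MULTILEVEL SCHWARZ METHODS UNDER PARTIAL REFINEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multilevel additive Schwarz methods for linear elements on nested, mesh-aligned refinement subregions. The diffusion coefficient is a constant scalar on each coarse element and has contrast $\Lambda$. Cheng proved optimality for moderately varying coefficients while allowing consecutive subregions to coincide. We show that this bound cannot be made uniform in $\Lambda$, even for two materials with a flat interface. In two dimensions we determine the condition number, up to constant factors, for every such coefficient and every such family of subregions. In three dimensions the worst case for quasi-monotone coefficients has order $\min\{\Lambda,2^m\}$, where $m$ is the largest number of subregion boundaries through one interior point. For two materials in a cube we also construct nested subregions of unrestricted shape, with $O(\log\Lambda)$ levels, on which conjugate gradients with multilevel diagonal scaling can need $c\sqrt\Lambda/\log\Lambda$ steps to halve the error. With uniform refinement a bounded number suffices.

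*Key words:* multilevel Schwarz methods, partial refinement, discontinuous coefficients, lower bounds, conjugate gradients.

## 1. Introduction

Let $\Omega\subset R^n$, $n=2,3$, be a bounded Lipschitz polygon or polyhedron. Our model problem is

$$-\nabla\cdot(\alpha\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,$$

with bilinear form $a(u,v)=\int_\Omega\alpha\nabla u\cdot\nabla v$. The coefficient is a positive constant on each simplex of a coarse mesh, and $\Lambda=\max\alpha/\min\alpha$. The mesh is refined successively in subregions $\Omega=\Omega_1\supset\Omega_2\supset\dots\supset\Omega_k$. We ask how the condition number $\kappa(P)$ of the multilevel additive Schwarz operator depends on $\alpha$ and these subregions together.

For moderate coefficients, Bornemann and Yserentant [1] bounded $\kappa(P)$ when consecutive boundaries $\partial\Omega_l$ do not meet inside $\Omega$; see also [2], [10]. Cheng [4] proved a bound under a Lipschitz condition which permits $\Omega_{l+1}=\Omega_l$. One motivation given there is that a singular point caused by the coefficient may lie on a subregion boundary.

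Much is known about large jumps under uniform refinement. Dryja, Sarkis and Widlund [6], who also consider nonuniform meshes, proved bounds independent of $k$ and $\Lambda$ for quasi-monotone coefficients. For general jumps, Oswald [11] found worst cases of order $k^2$ in two dimensions and $2^k$ in three. Even then, Xu and Zhu [13] showed that for a fixed coarse mesh all but boundedly many eigenvalues are at least $c/k^2$, so conjugate gradients remain efficient. Chen, Holst, Xu and Zhu [3] extended this to bisection grids.

One might expect these robustness results to carry over to the subregions of [4], or to all nested subregions. The following example is the basic obstruction.

**Example.** Let $\Omega=(0,1)^n$. Divide it into cubes of side $h_1=1/4$, and divide each cube into $n!$ simplices according to the order of the local coordinates. Let $\alpha=\Lambda\ge1$ on the closed lower half $H=\{x\in\overline\Omega: x_n\le1/2\}$ and $\alpha=1$ elsewhere. We call this the *two-layer problem*. With $x$ the center of $\Omega$, put

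$$\tau=x+\{y:\ h_1\ge y_n\ge\dots\ge y_1\ge0\},\qquad \Omega_2=\dots=\Omega_k=\Omega\setminus\tau. \tag{1}$$

These subregions satisfy Assumption 4 of [4]. Uniform refinement gives $\kappa(P)\le C$. With the single simplex $\tau$ left unrefined, we shall see that $\kappa(P)$ has order $\min\{\Lambda,k^2\}$ for $n=2$ and $\min\{\Lambda,2^k\}$ for $n=3$.

The reason is that $\tau$ meets $H$ only at $x$. The value at $x$ can be changed only on the coarsest level, yet the energy in $H$ barely controls it. A related loss caused by thin Dirichlet sets appears in Kornhuber and Yserentant [9].

Section 2 describes the methods and collects basic estimates.

Section 3 gives an explicit local quantity which is equivalent to $\kappa(P)$ in two dimensions, for all coefficients and subregions considered here.

Section 4 gives the sharp worst case for quasi-monotone coefficients in three dimensions.

Section 5 proves lower bounds on the number of conjugate gradient steps and treats the Gauss–Seidel variant. In particular, the eigenvalue estimates of [3], [13] do not extend to arbitrary nested subregions in three dimensions.

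## 2. The methods and some basic estimates

The coarse mesh is conforming, shape regular and quasi-uniform, of size $h_1$. The level $l$ mesh covers all of $\Omega$ and has size $h_l=2^{1-l}h_1$. It results from $l-1$ regular subdivisions of every simplex into $2^n$ simplices, by Freudenthal's rule if $n=3$. Simplices are closed. Let $\phi_x^l$ be the nodal function of the level $l$ node $x$, and let $\tilde V^{h_l}$ be the span of those with $x\in\Omega$.

For $l\ge2$, the subregion $\Omega_l\subset\Omega_{l-1}$ is the interior of an arbitrary union of level $l-1$ simplices. Define

$$V^{h_l}=\operatorname{span}\{\phi_x^l:x\in\Omega_l\},\qquad V^h=V^{h_1}+\dots+V^{h_k}\ne\{0\}.$$

Put $K_l=\overline\Omega\setminus\Omega_{l+1}$ for $l<k$ and $K_k=\overline\Omega$. These sets increase with $l$. Each $K_l$ consists of $\partial\Omega$ and some level $l$ simplices, and the functions in $V^{h_i}$, $i>l$, vanish on it.

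**Assumption 1.** *For $l\ge2$ we have $V^{h_l}=\sum_iV_i^{h_l}$. Each $V_i^{h_l}$ is spanned by level $l$ nodal functions whose supports form a subdomain of diameter $O(h_l)$. The subdomains of one level can be given $N_c$ colors so that those of equal color do not overlap.*

Let $P^1$ and $P_i^l$ be the $a$-orthogonal projections of $V^h$ onto $V^{h_1}$ and $V_i^{h_l}$, and set

$$P=P^1+\sum_{l=2}^k\sum_iP_i^l .$$

With one subspace for each nodal function we obtain multilevel diagonal scaling (MDS), whose operator we denote by $P'$. Algorithms 2 and 3 of [4] apply conjugate gradients to $P$ and $P'$.

Constants $c,C>0$, and those implied by $\asymp$, depend only on shape regularity, quasi-uniformity and Assumption 1. Write $\|v\|_a^2=a(v,v)$ and $\|v\|_0^2=\int_\Omega\alpha v^2$. Let $\alpha_x$ be the largest coefficient on the simplices containing $x$. Scaling on each element gives, for $v\in\tilde V^{h_l}$,

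$$c\|v\|_a^2\le\sum_xv(x)^2\|\phi_x^l\|_a^2\asymp h_l^{n-2}\sum_x\alpha_xv(x)^2\asymp h_l^{-2}\|v\|_0^2. \tag{2}$$

For a coarse simplex $T$, let $Q_l^T$ be the $L^2(T)$ projection onto the continuous level $l$ piecewise linear functions on $T$, without boundary conditions. We use two known facts; see [8], [10] for the first and [1], [10] for the second.

**Lemma 1.** (a) *For $u\in V^h$, $a(P^{-1}u,u)$ is the minimum of $\|u^1\|_a^2+\sum_{l,i}\|u_i^l\|_a^2$ over all representations $u=u^1+\sum_{l,i}u_i^l$ with $u^1\in V^{h_1}$ and $u_i^l\in V_i^{h_l}$.*

(b) *For $u\in H^1(T)$, $\ \sum_{l\ge1}h_l^{-2}\|u-Q_l^Tu\|^2_{L^2(T)}\le C|u|^2_{H^1(T)}$.*

**Lemma 2.** *Let $u=w_1+\dots+w_k$ on $T$, where $w_i$ is continuous and piecewise linear on level $i$. Let $s_l=w_1+\dots+w_l$, and let $\Sigma_l$ be the union of the level $l$ facets in $T$. Then for $r\ge1$,*

$$\sum_{l\ge r}h_l^{-1}\|u-s_l\|^2_{L^2(\Sigma_l)}\le C\sum_{i>r}h_i^{-2}\|w_i\|^2_{L^2(T)} .$$

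*If $s_l=Q_l^Tu$, the right side is at most $C|u|^2_{H^1(T)}$.*

*Proof.* For $i>l$ we have $\Sigma_l\subset\Sigma_i$, so scaling gives

$$h_l^{-1/2}\|w_i\|_{L^2(\Sigma_l)}\le C2^{-(i-l)/2}h_i^{-1}\|w_i\|_{L^2(T)} .$$

Sum over $i>l$ and apply Young's inequality for convolutions. The last assertion follows from Lemma 1(b). ∎

Let $\{\psi_\nu\}$ consist of an $a$-orthonormal basis of $V^{h_1}$ and all functions $\phi_y^l/\|\phi_y^l\|_a$ with $y\in\Omega_l$, $2\le l\le k$. Let $G=(a(\psi_\nu,\psi_{\nu'}))$. Since $P'u=\sum_\nu a(u,\psi_\nu)\psi_\nu$, the eigenvalues of $P'$ are the nonzero eigenvalues of $G$. For $x\in\overline\Omega$, let $W_x$ be the diagonal matrix with entries $1$ on level 1 and

$$\max\{1,\ h_1/(|y-x|+h_l)\}^{1/4}$$

at the index of $\phi_y^l$. The next lemma is a weighted form of the strengthened Cauchy–Schwarz inequality; cf. Zhang [14].

**Lemma 3.** *The matrices $G$, $W_xGW_x^{-1}$ and $W_x^{-1}GW_x$ have spectral norm at most $C$. So does the lower triangular part of $G$, in any ordering in which the level 1 indices are consecutive.*

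*Proof.* Let $\psi,\psi'$ have levels $2\le l\le l'$. Since $\alpha|\nabla\psi|^2\le Ch_l^{-n}$, we have $|a(\psi,\psi')|\le C2^{-n(l'-l)/2}$. The entry vanishes unless the supports overlap and the node of $\psi'$ lies on a level $l$ facet, because $\alpha\nabla\psi$ is constant on each level $l$ simplex. This leaves at most $C2^{(n-1)(l'-l)}$ entries for each $\psi$ and at most $C$ for each $\psi'$. By Schur's test, the $(l,l')$ block of absolute values has norm at most $C2^{-(l'-l)/2}$. For overlapping supports, the weights differ by a factor of at most $C2^{(l'-l)/4}$.

For $v\in V^{h_1}$, only level $l'$ nodes on coarse facets contribute to $\sum_{\psi'}a(v,\psi')^2$. Their supports fill a fraction at most $C2^{-l'}$ of each coarse simplex. Hence the $(1,l')$ block has norm at most $C2^{-l'/2}$, while the level $l'$ weights lie in $[1,2^{l'/4}]$. Summing over the block diagonals proves all the assertions. ∎

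**Lemma 4.** (a) *We have $1\le\lambda_{\max}(P)\le C$.*

(b) *A function $u\in\tilde V^{h_k}$ belongs to $V^h$ if and only if, for each $l$, it is affine on every level $l$ simplex in $K_l$. If $u\in V^h$, and $s_l\in\tilde V^{h_l}$ agrees with $u$ at the level $l$ nodes in $K_l$, then*

$$a(P^{-1}u,u)\le C\Big(\|u\|_a^2+\sum_lh_l^{-2}\|u-s_l\|_0^2\Big).$$

(c) *There is an integer $1\le l_*\le C$, equal to 1 for MDS, such that every $u\in V^h$ can be written as $\sum_lu^l$ with $u^l\in V^{h_l}$ and*

$$\sum_{l>l_*}h_l^{-2}\|u^l\|_0^2\le Ca(P^{-1}u,u).$$

*Proof.* The condition in (b) is clearly necessary. If it holds, then $s_l=u$ on $K_l$. Hence $s_l-s_{l-1}\in V^{h_l}$ and $u=s_1+\sum_{l\ge2}(s_l-s_{l-1})\in V^h$. Assign each nodal term of $s_l-s_{l-1}$ to one subspace containing it, and use (2) and Lemma 1(a). For the coarse term, the inverse and Poincaré inequalities give

$$|s_1|_{H^1(T)}\le Ch_1^{-1}\|u-s_1\|_{L^2(T)}+C|u|_{H^1(T)}.$$

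This proves (b).

A function $v\in V_i^{h_l}$ is nonzero at no more than $C$ nodes. Once $l$ exceeds a constant $l_*$, every node of a coarse simplex $T$ is therefore joined to a zero of $v$ by at most $C$ edges within $T$. It follows that $h_l^{-2}\|v\|_0^2\le C\|v\|_a^2$. For MDS this holds on every level by (2). Applying it to the minimizer in Lemma 1(a) gives (c).

By (2), the same inequality shows that for $l>l_*$, $P_i^l$ is at most $C$ times the sum of the projections onto its nodal functions. Thus $P\le(1+l_*N_c)I+CP'$, and Lemma 3 gives the upper bound in (a). The lower bound holds for any nonzero sum of orthogonal projections. ∎

## 3. The condition number in two dimensions

Let $n=2$, and let $x\in\overline\Omega$ be a node which first appears on level $l(x)$. On all levels $l\ge l(x)$, the triangles at $x$ form the same *sectors*, bounded by the same *rays*. Let $\alpha_\sigma$ be the coefficient in the sector $\sigma$. For a ray $e$, let $\alpha_e$ be the largest coefficient in the adjacent sectors, and let $e_l$ be the level $l$ edge from $x$ along $e$. Fix one ray $e^*$ at $x$ for which $\alpha_e$ is largest.

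We call $x$ *pinned* on level $l$ if $x\in K_l$, and *free* otherwise. The free levels precede the pinned ones. If $x$ is pinned, its *anchors* on level $l$ are the rays with $e_l\subset K_l$; there is at least one. If $x$ is free, its only anchor is $e^*$.

Put $\rho_l(x,e)=0$ if $e$ is an anchor. Otherwise put

$$\rho_l(x,e)=\min_{\text{routes}}\ \max_{\sigma\text{ crossed}}\ \alpha_e/\alpha_\sigma ,$$

where a route turns about $x$ through consecutive sectors, from $e$ to an anchor. This number is constant over the free levels and nonincreasing over the pinned levels. Finally, let $\Gamma$ be the largest of 1 and the numbers

$$\min\{j^2,\ \rho_l(x,e),\ \rho_{l+1}(x,e),\dots,\rho_{l+j-1}(x,e)\},$$

taken over all $x$, $e$ and $l(x)\le l\le l+j-1\le k$.

**Theorem 1.** *Let $n=2$. Under Assumption 1, for every coefficient that is constant on the coarse triangles and all subregions as in Section 2,*

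$$c\,\Gamma\le\kappa(P)\le C\,\Gamma .$$

Let us first compare this with earlier results. We always have $\Gamma\le\min\{\Lambda,k^2\}$. For a checkerboard with uniform refinement and large contrast, $\Gamma\asymp k^2$, in agreement with [11].

For the two-layer problem, $\Gamma\asymp\min\{\Lambda,1+j^2\}$, where $j$ is the largest number of levels on which one and the same point is isolated in $K_l\cap H$. Thus subregion boundaries which cross the interface or run along it cause no loss, however often they are repeated. For the subregions (1), $j=k-1$.

For $u\in V^h$, let $q_l(x,e)$ be the value at $x$ of the $L^2(e_l)$ projection of $u$ onto affine functions, as in Scott and Zhang [12]. It is an integral over $e_l$ against a weight bounded by $C/h_l$. For every $s$ that is affine on $e_l$,

$$|q_l(x,e)-s(x)|^2\le Ch_l^{-1}\|u-s\|^2_{L^2(e_l)}. \tag{3}$$

In particular $q_l(x,e)=u(x)$ if $e_l\subset K_l$. We may therefore define

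$$F_l(x,e)=q_l(x,e)-q_l(x,\text{any anchor}).$$

For $l>k$ we put $q_l=u(x)$ and $F_l=\rho_l=0$. With $e_\sigma,e'_\sigma$ the two rays of $\sigma$, let

$$E_x=\sum_{l\ge l(x)}\Big[\sum_e\alpha_e\big(q_{l+1}(x,e)-q_l(x,e)\big)^2+\sum_\sigma\alpha_\sigma\big(q_l(x,e_\sigma)-q_l(x,e'_\sigma)\big)^2\Big].$$

**Lemma 5.** $\ \sum_xE_x\le C\|u\|_a^2$.

*Proof.* Fix a coarse triangle $T$. By (3) and Lemma 2, the squares of $q_l(x,e)-Q_l^Tu(x)$, summed over all levels and all edges in $T$, total at most $C|u|^2_{H^1(T)}$. By Lemma 1(b), so do the squares of $(Q_{l+1}^T-Q_l^T)u(x)$. Each difference in $E_x$ is a combination of at most three such terms, taken in a triangle $T$ whose coefficient equals the weight of that difference. ∎

**Lemma 6.** *For every $x$ and $e$, $\ \alpha_e\sum_{l\ge l(x)}F_l(x,e)^2\le C\Gamma E_x$.*

*Proof.* Summing differences along the best route gives

$$\alpha_eF_l(x,e)^2\le C\rho_l(x,e)\sum_\sigma\alpha_\sigma\big(q_l(x,e_\sigma)-q_l(x,e'_\sigma)\big)^2. \tag{4}$$

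Let $j=\lfloor\sqrt\Gamma\rfloor+1$. For a sequence which is eventually zero, the triangle inequality in $\ell^2$ gives

$$\sum_{l\ge r}g_l^2\le2\sum_{l\ge r+j}g_l^2+2j^2\sum_{l\ge r}(g_{l+1}-g_l)^2. \tag{5}$$

Let $l_0\ge l(x)$ be the first pinned level. Since $j^2>\Gamma$, monotonicity and the definition of $\Gamma$ imply $\rho_l(x,e)\le\Gamma$ for $l\ge l_0+j$. Apply (5) with $r=l_0$ and $g_l=q_l(x,e)-u(x)$, and use (4) for the tail. For every ray we obtain

$$\alpha_e\sum_{l\ge l_0}\big(q_l(x,e)-u(x)\big)^2\le C\Gamma E_x. \tag{6}$$

It remains to treat the free levels. If there are at least $j$ of them, then $\rho_l\le\Gamma$ on all of them and (4) suffices. Otherwise apply (5) with $r=l(x)$ and $g_l=q_l(x,e)-q_l(x,e^*)$. Now $r+j>l_0$ and $\alpha_e\le\alpha_{e^*}$, so (6) for the rays $e$ and $e^*$ bounds the tail. ∎

*Proof of Theorem 1.* Let $s_l\in\tilde V^{h_l}$ have the nodal values $q_l(x,\text{anchor})$. It agrees with $u$ at the nodes in $K_l$. At a node of a coarse triangle $T$, choose a ray with $e_l\subset T$. Then $\alpha_e\ge\alpha|_T$ and

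$$s_l(x)-Q_l^Tu(x)=\big(q_l(x,e)-Q_l^Tu(x)\big)-F_l(x,e).$$

By (3) and Lemmas 1, 2, 5 and 6, we get $\sum_lh_l^{-2}\|u-s_l\|_0^2\le C\Gamma\|u\|_a^2$. The upper bound follows from Lemma 4.

For the lower bound we may assume that $\Gamma$ is large. Take $x$, $e$ and a run of levels attaining $\Gamma$. The run contains a set $J$ of $N=\lfloor\sqrt\Gamma/4\rfloor$ consecutive levels, all at least $l_*$, which are either all free or all pinned. They are less than $k$, since $\rho_k=0$.

Let $S$ consist of $e$ and the rays reachable from it across sectors with $\alpha_\sigma>\alpha_e/\Gamma$. Since $\rho_l(x,e)\ge\Gamma$, the set $S$ contains no anchor for $l\in J$. Replace $e$ by a ray in $S$ with the largest $\alpha_e$, and call this value $A$. Sectors with both rays in $S$ have coefficient at most $A$. Sectors with exactly one ray in $S$ have coefficient at most $A/\Gamma$.

For $l\in J$ and $e'\in S$, the midpoint of $e'_l$ is not in $K_l$. Hence

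$$w_l=\tfrac12\sum_{e'\in S}\phi^{l+1}_{\operatorname{mid}(e'_l)}\in V^{h_{l+1}}.$$

It equals $\phi_x^l-\phi_x^{l+1}$ on the rays in $S$ and on the sectors with both rays in $S$. It vanishes on the other rays and on the sectors with no ray in $S$. Define

$$u=\sum_{l\in J}f_lw_l,\qquad f_l=\operatorname{dist}(l,\mathbb Z\setminus J). \tag{7}$$

On the rays in $S$ and the sectors between them, $u=\sum_l(f_l-f_{l-1})\phi_x^l$.

The functions $w_l$ and $\phi_x^l$ have gradients bounded by $C/h_l$ and supports of area $O(h_l^2)$. The integral of the product of two such gradient moduli, of levels $l$ and $l'$, is therefore $O(2^{-|l-l'|})$. Consequently

$$\|u\|_a^2\le CA\sum_l(f_l-f_{l-1})^2+C\frac A\Gamma\sum_lf_l^2\le CAN. \tag{8}$$

The functional $q_l(x,e)$ takes the value 1 on $\phi_x^i$ for $i\le l$, and is $O(2^{l-i})$ on it for $i>l$. As $u$ vanishes on the anchors,

$$F_l(x,e)=f_l+O(1),\qquad l\in J. \tag{9}$$

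Now let $s_l$ be the partial sums of the representation of $u$ in Lemma 4(c). In the pinned case $s_l(x)=u(x)$, so $F_l(x,e)=q_l(x,e)-s_l(x)$. In the free case $F_l(x,e)$ is the difference of this expression and the corresponding one for $e^*$. Each of these rays borders a sector with coefficient at least $A$. Thus (9), (3) and Lemma 2 give

$$cAN^3\le A\sum_{l\in J}F_l(x,e)^2\le Ca(P^{-1}u,u).$$

With (8), this yields $\lambda_{\min}(P)\le C/N^2\le C/\Gamma$. ∎

## 4. Quasi-monotone coefficients in three dimensions

We use the notion introduced in [6] in the following form. A *chain at $x$* is a sequence of coarse simplices containing $x$, in which consecutive members share a facet and $\alpha$ does not decrease.

**Definition 1.** *The coefficient is quasi-monotone if both of the following hold. For each $x\in\Omega$ there is a coarse simplex $T_x$ which is reached by a chain at $x$ from every coarse simplex containing $x$. For each $x\in\partial\Omega$, every coarse simplex containing $x$ starts a chain at $x$ whose last member has a boundary facet containing $x$.*

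The two-layer coefficient is quasi-monotone. Let $m$ be the largest number of indices $l$ for which $\partial\Omega_l$ passes through one point of $\Omega$. Uniform refinement has $m=0$, the condition of [1] gives $m\le1$, and the condition of [4] allows $m=k-1$.

**Theorem 2.** *Let $n=3$, let Assumption 1 hold, and let $\alpha$ be quasi-monotone. Then*

$$\kappa(P)\le C\min\{\Lambda,2^m\}.$$

*For the two-layer problem with the subregions (1), also $\kappa(P)\ge c\min\{\Lambda,2^m\}$.*

For $u\in V^h$, let $Q_lu\in\tilde V^{h_l}$ have the value $Q_l^{T_x}u(x)$ at each interior node $x$. Put $g_l=u-Q_lu$ and $\varepsilon_l=h_l^{-1}\|g_l\|_0$, so that $g_l=0$ for $l\ge k$.

Consider the pairs $(l,x)$ where $x$ is a level $l$ node in $K_l\cap\Omega$. Call such a pair *good* if $x$ is a vertex of a level $l$ simplex in $K_l$ with coefficient $\alpha_x$, and *bad* otherwise. Its *cost* is $\alpha_xh_lg_l(x)^2$.

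**Lemma 7.** *Under the assumptions of Theorem 2, both $\sum_l\varepsilon_l^2$ and the total cost of the good pairs are at most $C\|u\|_a^2$. Moreover,*

$$a(P^{-1}u,u)\le C\Big(\|u\|_a^2+\sum_{(l,x)\text{ bad}}\alpha_xh_lg_l(x)^2\Big). \tag{10}$$

*Proof.* The first estimate is essentially that of [6]. At each node of $T$, write $Q_l^Tu-Q_lu$ as a sum of jumps across the facets of a chain, using $u=0$ on a boundary facet. This gives

$$h_l^{-2}\|Q_l^Tu-Q_lu\|^2_{L^2(T)}\le Ch_l^{-1}\sum_{T'}\|u-Q_l^{T'}u\|^2_{L^2(\partial T')},$$

where $T'$ runs over the coarse simplices which meet $T$ and have $\alpha|_{T'}\ge\alpha|_T$. Lemmas 1 and 2 now bound $\sum_l\varepsilon_l^2$.

If $\tau\subset K_l$ is a level $l$ simplex with vertex $x$, then $g_l$ is affine on $\tau$, and

$$h_lg_l(x)^2\le Ch_l^{-2}\|g_l\|^2_{L^2(\tau)}. \tag{11}$$

This bounds the cost of the good pairs. For (10), apply Lemma 4(b) and (2) with $s_l=Q_lu+\sum_{x\in K_l}g_l(x)\phi_x^l$. ∎

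*Proof of Theorem 2.* By (11), the total cost of all pairs is at most $C\Lambda\|u\|_a^2$. This gives $\kappa(P)\le C\Lambda$.

If $(l,x)$ is bad, then $x\in\partial\Omega_{l+1}$. Since the $K_l$ increase, either $(l+m,x)$ is good or $l+m>k$. We have

$$h_l^{1/2}|g_l(x)|\le2^{m/2}h_{l+m}^{1/2}|g_{l+m}(x)|+\sum_{i=0}^{m-1}2^{i/2}h_{l+i}^{1/2}|(g_{l+i}-g_{l+i+1})(x)|.$$

Take the $\ell^2$ norm over the bad pairs with weights $\alpha_x$, noting that $g_l-g_{l+1}\in\tilde V^{h_{l+1}}$. By (2) and Lemma 7, the total cost is at most $C2^m\|u\|_a^2$. This proves the upper bound.

In the two-layer problem, for $v\in\tilde V^{h_i}$, let $[v]_i\in\tilde V^{h_i}$ agree with $v$ at the nodes in $H$ and vanish at the other nodes. For the subregions (1),

$$u=\phi_x^1-\sum_{i=1}^{k-1}[\phi_x^i-\phi_x^{i+1}]_{i+1}$$

belongs to $V^h$ and equals $\phi_x^k$ on $H$. The $i$th term has $H^1$ seminorm $O(h_i^{1/2})$, so $\|u\|_a^2\le C(1+\Lambda2^{-k})$. In every representation of $u$, the coarse component equals 1 at $x$ and vanishes on $\partial\Omega$. Its energy is therefore at least $c\Lambda$. Lemma 1(a) and $m=k-1$ complete the proof. ∎

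The last argument uses only the coarse component. It applies equally when the problems on the spaces $V^{h_l}$ are solved exactly.

## 5. Conjugate gradient iterations and a multiplicative variant

A large condition number need not make conjugate gradients slow, so we now bound the iteration count itself. Consider MDS in exact arithmetic. Let $t^*$ be the least number of steps which reduces the energy norm of every nonzero initial error to less than half its value. The standard estimate gives $t^*\le C\sqrt{\kappa(P')}$.

**Theorem 3.** *In the setting of Theorem 1, MDS satisfies*

$$c\sqrt\Gamma/\log(2\Gamma)\le t^*\le C\sqrt\Gamma .$$

*Proof.* We may assume that $\Gamma$ is large. Take $x,e,J,N,A$ from the proof of Theorem 1. For $l\in J$, regard $F_l(x,e)$ as a functional on $V^h$, and let $v_l\in V^h$ represent it with respect to $a(\cdot,\cdot)$.

Let $l$ be a middle level of $J$ and $l'=l+\lfloor\delta N\rfloor$. Testing with (7), and using (8) and (9), gives $\|v_l\|_a\ge c\sqrt{N/A}$. Lemma 5 gives $\|v_l-v_{l'}\|_a\le C\sqrt{\delta N/A}$. We can thus fix a small constant $\delta>0$ such that

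$$a(v_l,v_{l'})\ge\tfrac34\|v_l\|_a\|v_{l'}\|_a\ge cN/A. \tag{12}$$

Let $b_l=(a(v_l,\psi_\nu))_\nu$. Its entries on levels $i\le l$ vanish. On a level $i>l$, only the $O(2^{i-l})$ nodes on $e_l$, and on $e^*_l$ in the free case, contribute. Each of these entries is $O(2^{l-i}A^{-1/2})$, and the corresponding weights in $W_x$ lie between $c2^{l/4}$ and $2^{i/4}$. The same applies to $l'$, so

$$|W_xb_l|\le C2^{l/4}A^{-1/2},\qquad|W_x^{-1}b_{l'}|\le C2^{-l'/4}A^{-1/2}.$$

By Lemma 3, for $i\ge1$,

$$|a((P')^iv_l,v_{l'})|=|b_{l'}^TG^{i-1}b_l|\le C^i2^{-(l'-l)/4}/A.$$

Start with the error $v_l$. After $t$ steps the error is $p(P')v_l$, where $p(0)=1$, $\deg p\le t$, and the roots of $p$ are Ritz values. These are at least $c/\Gamma$. Therefore

$$|a(p(P')v_l-v_l,v_{l'})|\le(1+C\Gamma)^t\,2^{-(l'-l)/4}/A .$$

For $t\le cN/\log\Gamma$ the right side is at most $1/A$. Then (12) implies $\|p(P')v_l\|_a\ge\frac12\|v_l\|_a$. ∎

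In three dimensions the iteration count can be exponential in the number of levels.

**Theorem 4.** *Consider the two-layer problem with $n=3$. For every sufficiently large $\Lambda$ there are subregions as in Section 2, with $k\le C\log\Lambda$, for which MDS has*

$$t^*\ge c\sqrt\Lambda/\log\Lambda .$$

By Theorem 2 this is within a logarithmic factor of the worst possible, and $t^*\le C$ whenever $m\le1$. An eigenvalue estimate of the kind proved in [3], [13] would give $t^*=O(\log^2\Lambda)$. Unlike (1), the subregions constructed here are not claimed to satisfy the Lipschitz condition of [4].

We first show that a small unrefined set can produce a prescribed eigenvalue. We then combine many such sets. Put $L=\lceil\log_2\Lambda\rceil$.

**Lemma 8.** *There are integers $C_1\ge4$ and $D$ such that the following holds for large $\Lambda$ in the setting of Theorem 4. Let $l\ge3$ and $k=l+DL$. Let $x$ be a level $l$ node on the interface, at distance at least $1/4$ from $\partial\Omega$, and let*

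$$C_1/\Lambda\le\mu\le1/(C_1k^2).$$

*Then there are subregions with $\mu\le\lambda_{\min}(P')\le\mu+1/\Lambda$, such that $K_i=\partial\Omega$ for $i<l$ and $K_{k-1}\setminus\partial\Omega$ lies within distance $2h_l$ of $x$.*

*Proof.* Let $j=l+d$, where $d$ will be chosen with $2^d\ge k$ and $k-j>L$. Define

$$\tau_1=x+\{h_l\ge y_3\ge y_2\ge y_1\ge0\},\qquad\tau_2=x+\{h_j\ge y_1\ge y_3\ge y_2\ge0\}.$$

Then $\tau_1\cap H=\{x\}$, and $e=\tau_2\cap H$ is a level $j$ edge with endpoint $x$. Fix a level $j$ simplex $\Theta\subset H$ containing $e$. Initially let $K_i=\partial\Omega\cup\tau_1$ for $l\le i<j$, and $K_i=\partial\Omega\cup\tau_1\cup\tau_2$ for $j\le i<k$.

*Step 1. The initial eigenvalue.* Let $z_i=\phi_x^i$ for $l\le i\le j$, and $z_i=\sum_{y\in e}\phi_x^j(y)\phi_y^i$ for $i>j$. The difference $z_i-z_{i+1}$ vanishes on $K_i\cap H$. Hence

$$u=z_l-\sum_{i=l}^{k-1}\min\Big\{1,\frac{k-i}{k-j}\Big\}[z_i-z_{i+1}]_{i+1}\in V^h .$$

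We have $u(x)=1$ and $u=(k-j)^{-1}\sum_{i>j}z_i$ on $H$.

The functions with index $i$ have gradients $O(1/h_i)$. Their supports have volume $O(h_i^3)$ for $i\le j$ and $O(h_i^2h_j)$ for $i\ge j$. For $i,i'\ge j$, the products of gradient moduli thus have integral $O(2^{-|i-i'|}h_j)$. Since $kh_j\le h_l$, it follows that

$$\|u\|_a^2\le C\big(h_l+\Lambda h_j/(k-j)\big).$$

The partial sum $s_l$ of the representation in Lemma 4(c) satisfies $s_l(x)=1$ and $\|u-s_l\|_0^2\le Ch_l^2\,a((P')^{-1}u,u)$. Now $\|s_l\|^2_{L^2(H)}\ge ch_l^3$, whereas $\|u\|^2_{L^2(H)}\le Ch_j^3$. As $d$ is large, $a((P')^{-1}u,u)\ge c\Lambda h_l$. Thus initially

$$\lambda_{\min}(P')\le C_2\Big(\frac1\Lambda+\frac{2^{-d}}{k-j}\Big). \tag{13}$$

*Step 2. Gradual coarsening.* Call a level $i$ simplex $\tau\subset\Theta$, $j\le i<k$, *available* if $\tau\subset K_{i+1}$ but $\tau\not\subset K_i$. Available simplices have disjoint interiors. Suppose that there are at least $\Lambda$ of them. Let $u$ be an eigenfunction for $\lambda=\lambda_{\min}(P')$ with $\|u\|_a=1$. Choose an available $\tau$ carrying energy at most $1/\Lambda$, and add it to $K_i$. This preserves nestedness.

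To estimate the new smallest eigenvalue, let $\delta_y$ be the value of $u$ at an edge midpoint $y$ of $\tau$, minus the mean of its values at the endpoints. Put

$$u'=u-\sum_y\delta_y\phi_y^{i+1}.$$

We have $\delta_y=0$ whenever $y$ belongs to the old $K_i$, so $u'$ is in the old space. It is affine on $\tau$, so by Lemma 4(b) it is in the new space too. Scaling gives $\|u-u'\|_a^2\le C\Lambda|u|^2_{H^1(\tau)}\le C/\Lambda$.

Removing subspaces can only increase the minimum in Lemma 1(a). For $u'$ that minimum is therefore still at least $a(u',u)^2/\lambda$. Hence

$$\lambda_{\rm new}\le\lambda\,\frac{\|u'\|_a^2}{a(u',u)^2}\le\frac\lambda{1-C/\Lambda}. \tag{14}$$

Repeat this step until fewer than $\Lambda$ simplices are available. Every level $i$ simplex of $\Theta$ not contained in $K_i$ contains an available one. At the end there are consequently fewer than $\Lambda$ such simplices on each level.

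*Step 3. The final eigenvalue.* Apply Lemma 7 to any $u$ in the final space with $\|u\|_a=1$. The only possible bad pairs are $(i,x)$ with $l\le i<j$, and $(i,y)$ with $y\in e$, $j\le i<k$.

For $i\ge j$, scaling on the simplices of $\Theta$ along $e$ gives

$$\sqrt\Lambda\,\|g_i-g_{i+1}\|_{L^2(e)}\le C(\varepsilon_i+\varepsilon_{i+1}). \tag{15}$$

Since $g_k=0$, we get $\Lambda\|g_i\|^2_{L^2(e)}\le Ck$. Because $u$ is affine on $e$, the restriction of $g_i$ to $e$ is piecewise linear on level $i$. The pairs with $i\ge j$ therefore have total cost at most $Ck^2$.

On level $j'=j+L+1$, the edge $e$ has at least $2\Lambda$ pieces, and these lie in distinct simplices of $\Theta$. At least half of those simplices belong to $K_{j'}$, so $g_{j'}$ is affine on them. Let $e'$ be the union of the corresponding pieces. Then $\sqrt\Lambda\,\|g_{j'}\|_{L^2(e')}\le C\varepsilon_{j'}$, and (15) gives $\Lambda\|g_j\|^2_{L^2(e')}\le CL$.

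As $g_j$ is affine on $e$ and $|e'|\ge|e|/2$, we obtain $\Lambda g_j(x)^2\le CL/h_j$. By (2), $\sqrt\Lambda\,|(g_i-g_{i+1})(x)|\le Ch_i^{-1/2}$, so also $\Lambda g_i(x)^2\le CL/h_j$ for $l\le i<j$. These pairs have total cost at most $C2^dL$. Thus at the end

$$1/\lambda_{\min}(P')\le C_3(k^2+2^dL). \tag{16}$$

*Step 4. Choice of parameters.* We may take $C_2,C_3$ to be positive integers. Let $C_1=4\max\{C_2,C_3\}$ and $D=1+8C_2C_3$. Choose $d$ with

$$2C_32^dL\le1/\mu<4C_32^dL .$$

Then $2^dL\ge k^2$ and $d\le L$. Hence $2^d\ge k$ and $k-j\ge(D-1)L$, as required. By (13) the initial eigenvalue is below $\mu$, and by (16) the final one is at least $\mu$. Stop at the first stage where it is at least $\mu$. By (14) it is then at most $\mu+C\mu/\Lambda\le\mu+1/\Lambda$. ∎

*Proof of Theorem 4.* Let $l=D'L$ and $k=l+DL$, where the integer constant $D'$ is chosen below. Put

$$\eta=C_1/\Lambda,\qquad r=\lfloor\Lambda/(C_1k)^2\rfloor .$$

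Choose nodes $x_1,\dots,x_r$ as in Lemma 8, at mutual distances at least $1/\Lambda$. Apply the lemma at $x_i$ with $\mu=i\eta$. On each level take the union of the $r$ resulting unrefined sets. We claim that for these subregions $P'$ has an eigenvalue within $\eta/2$ of every $i\eta$.

Let $G$ now be the Gram matrix for uniform refinement. By Theorem 2, its spectrum lies in $\{0\}\cup[c_0,C_0]$ for some constants $0<c_0<C_0$. The $i$th construction deletes a set $\mathcal D_i$ of rows and columns of $G$, and the combined construction deletes their union.

Fix $i$. Let $\lambda$ be the eigenvalue supplied by Lemma 8, and let $z$ be a corresponding unit eigenvector of the $i$th submatrix, extended by zero. Then $b=(G-\lambda I)z$ is supported in $\mathcal D_i$, and $|b|\le C$. For large $\Lambda$ we have $1/\Lambda\le\lambda\le c_0/2$.

We show that $z$ is negligible on the other deleted sets, using polynomial approximation in the manner of Demko, Moss and Smith [5]. For an integer $N\ge1$, define polynomials $\pi$ and $\chi$ by

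$$\pi(\theta)=\frac\theta\lambda\Big(\frac{C_0-\theta}{C_0-\lambda}\Big)^N,\qquad1-\pi(\theta)=(\theta-\lambda)\chi(\theta).$$

Then $z=\pi(G)z+\chi(G)b$, and $\|\pi(G)\|\le C\Lambda\gamma^N$ with a constant $\gamma<1$. The polynomial $\chi$ has degree $N$, and its coefficients have absolute sum at most $C^N\Lambda$.

The weights of $W_{x_i}$ are at least $c2^{l/4}$ on $\mathcal D_i$ and at most $C\Lambda^{1/4}$ on the other deleted sets. By Lemma 3, the part of $z$ on those other sets has norm at most

$$C\Lambda\gamma^N+C^N\Lambda^{5/4}2^{-l/4}.$$

Choose first $N$ as a large constant multiple of $L$, and then $D'$, so that this is at most $\Lambda^{-2}$. Deleting these entries leaves a vector of norm at least $1/2$ whose residual, for the combined submatrix and the value $\lambda$, is at most $C\Lambda^{-2}$. That submatrix is symmetric, so it has an eigenvalue within $C\Lambda^{-2}$ of $\lambda$. This proves the claim.

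Every point of $I=[0,(r+1)\eta]$ is now within $3\eta/2$ of an eigenvalue of $P'$ lying in $I$. Let $p$ have degree at most $t$ and $p(0)=1$. Markov's inequality $\max_I|p'|\le2t^2|I|^{-1}\max_I|p|$ gives

$$\|p(P')\|_a\ge\Big(1-\frac{3t^2}{r+1}\Big)\max_I|p|\ge\frac12\qquad\text{if }t^2\le r/6 .$$

By a theorem of Greenbaum [7], for each $t$ there is an initial error whose reduction factor after $t$ conjugate gradient steps equals the minimum of $\|p(P')\|_a$ over these polynomials. Hence $t^*\ge\sqrt{r/6}\ge c\sqrt\Lambda/\log\Lambda$. ∎

We finish with the multiplicative method of [4, Theorem 4]. Let $E_G$ be the error operator of one sweep consisting of an exact coarse solve and one relaxation for each nodal function of $V^{h_2},\dots,V^{h_k}$, in any order. The following argument uses the standard matrix form of such a sweep; cf. [8].

**Theorem 5.** *In the setting of Section 2, $\ 1-\|E_G\|_a^2\asymp1/\kappa(P')$. In particular, $1-\|E_G\|_a^2\asymp1/\Gamma$ if $n=2$. For the two-layer problem with $n=3$ and the subregions (1), it has order $\max\{\Lambda^{-1},2^{-k}\}$.*

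*Proof.* Let $B$ be the lower triangular part of $G$, including its unit diagonal. For an initial error $u$, put $b=(a(u,\psi_\nu))_\nu$. The vector $z$ of successive corrections solves $Bz=b$, and

$$\|u\|_a^2-\|E_Gu\|_a^2=|z|^2,\qquad|b|^2=a(P'u,u).$$

Lemma 3 gives $|b|\le C|z|$. Since $B+B^T=I+G\ge I$, we also have $|z|\le2|b|$. Minimize over $\|u\|_a=1$ and use Lemma 4(a) and Theorems 1 and 2. ∎

We have not found a three-dimensional counterpart of $\Gamma$ valid for every family of subregions. We also leave open whether the logarithms in the lower bounds of Theorems 3 and 4 can be removed.
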